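# Distance to Degeneracy in Linear Reinforcement Learning with Convex Action Sets

Claude

*Autonomous unpublished manuscript*

**Abstract.** When the optimal action values of a Markov decision process are linear in known features, acting optimally means solving a linear optimization problem with an unknown objective at every stage. This assumption alone does not permit efficient learning. Jia, Jia, Madeka and Foster (2023) showed that learning is efficient in two cases where the feasible features contain a ball. In the first, all states of a stage share one convex action set. In the second, the action sets are Euclidean balls and the unknown objectives have equal norms. Their work left open whether the convex set may vary with the state, and whether the norms may differ. We settle both questions.

The answer depends on the distance to degeneracy, a quantity introduced by El Balghiti, Elmachtoub, Grigas and Tewari to study generalization in predict-then-optimize problems. We use it to define a margin $\gamma$ and give a polynomial-time online algorithm for state-dependent convex sets. It finds an $\varepsilon$-optimal policy in $\tilde O(d^3H^3/\gamma^2+d^2H^2/(\gamma\varepsilon))$ episodes, where $d$ is the dimension and $H$ the horizon. If the objectives are randomly perturbed, no margin assumption is needed. In the worst case, both questions have negative answers. Exponentially many episodes are necessary even for strongly convex sets that are arbitrarily close to balls, and the order $\gamma^{-2}$ is optimal up to logarithmic factors. For exact balls, learning to constant accuracy is NP-hard under randomized reductions once the norms may differ by a constant factor.

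## 1. Introduction

A controller often has to optimize an objective that it does not know. Consider a vehicle that selects a thrust vector at each of $H$ stages. The available thrusts form a known convex set, which depends on the vehicle's speed, attitude and remaining power. The long-run value of a thrust must be learned from trial runs. If that value is linear in $d$ known features, then learning to act amounts to estimating one objective vector $\theta_h$ for each stage $h$. This is the *linear $Q^*$* model of reinforcement learning.

In general, this model requires exponentially many samples (Weisz et al. 2021, Wang et al. 2021). Jia et al. (2023) proposed a remedy that restricts only the action sets: assume that the learner can move its feature vector in every direction. They obtained efficient algorithms when the convex action set is common to all states of a stage, and when the action sets are balls of varying radius and $\|\theta_1\|=\dots=\|\theta_H\|$. Their conclusion singles out both restrictions, which leads to two questions.

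1. Is efficient learning possible when the convex action set varies with the state?
2. For balls of varying radius, is polynomial-time learning possible without equal norms?

The obstacle is the propagation of errors. An error in estimating a later objective causes a decision loss. When the action sets vary, that loss depends on earlier actions, and so it biases the estimates of earlier objectives. The error can then grow by a constant factor at every stage.

We control this growth with two notions from El Balghiti et al. (2019). The *distance to degeneracy* of an objective is its distance to one with several maximizers. Their *strength property* makes the maximizer stable in proportion to that distance. Away from degeneracy, the decision loss is therefore quadratic in the estimation error (Lemma 2), and small errors contract as they pass to earlier stages. This yields an efficient algorithm that tolerates occasional nearly degenerate states (Theorem 1). It applies to strongly convex sets and polytopes (Corollaries 1 and 2). An averaged form of the argument covers arbitrary convex sets when the objectives are perturbed (Theorem 2).

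We then show that some such condition is necessary. Without one, the answer to the first question is no, even for nearly round sets and equal norms (Theorem 3). The answer to the second is no unless $\mathrm{NP}=\mathrm{RP}$, although polynomially many episodes suffice statistically (Theorem 4).

### 1.1 Relation to Previous Work

The closest work is Jia et al. (2023). Other positive results for linear $Q^*$ typically assume a gap between the best action and all others. They also assume a generative model (Du et al. 2020), the ability to revisit states (Li et al. 2021), or a low-variance or hypercontractivity condition (Du et al. 2019, Wang et al. 2021). A strongly convex action set has no such gap. Efficient algorithms also exist under linear Bellman completeness (Golowich and Moitra 2024, Fan 2026), a restriction on the dynamics that we do not make.

It is known that curvature or a margin makes decision losses smaller than estimation errors. See Rusmevichientong and Tsitsiklis (2010) for bandits, and Hu et al. (2021) and Duan and Wainwright (2024) for fast rates in reinforcement learning. Here this effect separates polynomial from exponential complexity. Our algorithm combines backward policy search (Bagnell et al. 2003) with a one-point gradient estimate (Flaxman et al. 2005). The proof of Theorem 2 uses randomized rounding as in Impagliazzo et al. (2022) and the overlap of shifted cubes as in Kalai and Vempala (2005).

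Theorem 3 borrows nearly orthogonal parameters and a geometrically shrinking signal from Weisz et al. (2021) and Wang et al. (2021). The new element is that the hidden parameter enters through small deformations of a ball. Kane et al. (2022) and Liu et al. (2023) proved computational hardness for linear value functions with a few discrete actions. We follow them in simulating an environment while omitting an exponentially small part of its reward. With ball action sets, the learner can probe every direction of every objective, so a different environment is needed. Ours cancels these probes by a form of Blackwell's (1956) approachability strategy.

## 2. Linear $Q^*$ Framework

An episode has stages $h=1,\dots,H$. In state $s$ at stage $h$, the learner selects an action, which we identify with its feature vector $w$. The feasible features form a compact convex set $S_h(s)\subseteq\mathbb R^d$. The learner receives a bounded reward $Y_h$ and moves to the next state. The return $Y=Y_1+\dots+Y_H$ lies in $[-1,1]$.

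The rewards and transitions are unknown, and the learner interacts only through complete episodes. We write $Q_h^*$ and $V_h^*$ for the optimal value functions. A policy is *$\varepsilon$-optimal* if its expected return is within $\varepsilon$ of the best possible.

**Assumption 1 (Linear $Q^*$).** There are unknown $\theta_1,\dots,\theta_H\in\mathbb R^d$ such that $Q_h^*(s,w)=\theta_h^Tw$ for all $h$, $s$ and $w\in S_h(s)$.

**Assumption 2 (Inner Ball).** There are known radii $\rho_h>0$ and known centers $c_h(s)$ such that $S_h(s)$ contains the ball of radius $\rho_h$ around $c_h(s)$. The diameter of $S_h(s)$ is at most $\kappa\rho_h$.

The learner has an oracle $w^*_{h,s}(\theta)\in\arg\max_{w\in S_h(s)}\theta^Tw$ for each state that it visits.

**Example 1 (Balls).** Each $S_h(s)$ is a ball of radius $r_h(s)$. Then $V_h^*(s)=\theta_h^Tc_h(s)+r_h(s)\|\theta_h\|$.

**Example 2 (State-dependent Gain).** A control $a$ with $\|a\|\le1$ produces the features $c_h(s)+G_h(s)a$, where $G_h(s)$ is invertible. The action sets are ellipsoids whose axes change with the state.

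**Example 3 (Randomized Choice).** A learner that randomizes among finitely many actions can produce any mean feature vector in their convex hull. The action sets are polytopes.

### 2.1 Other Notation

The norm $\|\cdot\|$ is Euclidean, and $B(c,r)$ is the closed ball with center $c$ and radius $r$. We split vectors as $u=(u_0,\bar u)\in\mathbb R\times\mathbb R^{d-1}$ when convenient. The notation $\tilde O$ hides logarithmic factors. All maps are assumed measurable.

### 2.2 Suboptimality and Decision Loss

Define the decision loss
$$\ell_h(s,w):=\max_{w'\in S_h(s)}\theta_h^Tw'-\theta_h^Tw\ \ge 0 .$$
For $w=w^*_{h,s}(\hat\theta)$, this is the SPO loss of Elmachtoub and Grigas (2022), written for maximization. The following identity is standard.

**Lemma 1.** Fix a policy, and let $\mathcal F_h$ be the history up to and including $(s_h,w_h)$. Then
$$\mathbb E[Y_h+\dots+Y_H\mid\mathcal F_h]=\theta_h^Tw_h-\mathbb E\Big[\sum_{k>h}\ell_k(s_k,w_k)\,\Big|\,\mathcal F_h\Big].$$
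In particular, the suboptimality of the policy equals $\mathbb E\sum_h\ell_h(s_h,w_h)$.

*Proof.* The Bellman equation gives $\mathbb E[Y_k\mid\mathcal F_k]=\theta_k^Tw_k-\mathbb E[V^*_{k+1}(s_{k+1})\mid\mathcal F_k]$, with $V^*_{H+1}=0$. Substitute $V_j^*(s_j)=\theta_j^Tw_j+\ell_j(s_j,w_j)$ and sum over $k\ge h$. The case $h=1$ gives the last claim. ∎

## 3. Margin-based Sample Complexity Bounds

Lemma 1 shows that the return is a linear measurement of $\theta_h$, corrupted by the decision losses of later stages. We first bound those losses and then analyze an estimator built from such measurements.

### 3.1 The Margin of a State

The first definition is due to El Balghiti et al. (2019).

**Definition 1 (Distance to Degeneracy and Strength).** For a compact convex set $S$, let $\nu_S(\theta)$ be the distance from $\theta$ to the set of vectors that have more than one maximizer over $S$. The set has the *strength property* with parameter $\mu$ if
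$$\theta^T(w^*(\theta)-w)\ \ge\ \frac{\mu\,\nu_S(\theta)}{2}\,\|w^*(\theta)-w\|^2\qquad\text{for all }w\in S,\ \theta\in\mathbb R^d.\tag{1}$$

We allow $\mu=0$, so every set has a strength parameter.

**Definition 2 (Margin).** Let $\mu_h(s)$ be a strength parameter of $S_h(s)$. The *margin* of state $s$ at stage $h$ is
$$\gamma_h(s):=\tfrac12\,\rho_h^2\,\mu_h(s)\,\nu_{S_h(s)}(\theta_h).$$
The *margin function* of the process is
$$m(\Delta):=\sup_\pi\ \mathbb E^\pi\sum_{h=1}^H\min\Big\{\kappa,\ \frac{\Delta}{\gamma_h(s_h)}\Big\},\qquad\Delta>0,$$
where the supremum is over all policies and $\Delta/0=\infty$.

The margin is measured in units of reward. For a ball of radius $\rho_h$, it is $\rho_h\|\theta_h\|/2$.

**Lemma 2.** If $\rho_h\|\hat\theta-\theta_h\|\le\Delta$, then every state $s$ satisfies
$$\ell_h\big(s,w^*_{h,s}(\hat\theta)\big)\ \le\ \Delta\min\Big\{\kappa,\ \frac{\Delta}{\gamma_h(s)}\Big\}.$$

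*Proof.* Let $v=w^*_{h,s}(\theta_h)-w^*_{h,s}(\hat\theta)$, so that the loss is $\ell=\theta_h^Tv$. Since $\hat\theta^Tv\le0$,
$$\ell\le(\theta_h-\hat\theta)^Tv\le\Delta\|v\|/\rho_h .$$
The diameter bound gives $\ell\le\kappa\Delta$. By (1), $\ell\ge\gamma_h(s)\|v\|^2/\rho_h^2$. Hence $\gamma_h(s)\ell^2\le\Delta^2\ell$, which gives the other bound. ∎

### 3.2 Sample Complexity under a Margin Condition

**Algorithm 1.** The input is an integer $N$. For $h=H,H-1,\dots,1$, run $N$ episodes as follows.

1. At each stage $k<h$, play $c_k(s_k)$.
2. At stage $h$, draw $u$ uniformly from $\{\pm d^{-1/2}\}^d$ and play $c_h(s_h)+\rho_hu$.
3. At each stage $k>h$, play $w^*_{k,s_k}(\hat\theta_k)$.

Let $\hat\theta_h$ be the average of $(d/\rho_h)\,Yu$ over these episodes. At the end, return the policy that plays $w^*_{h,s}(\hat\theta_h)$.

Each stage of each episode takes $O(d)$ arithmetic operations and at most one oracle call. The algorithm never computes a margin.

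**Theorem 1.** Suppose Assumptions 1 and 2 hold. Let $\delta\in(0,1)$ and $\Delta>0$, and suppose that
$$m(\Delta)\le\frac1{\sqrt d},\qquad N\ge\frac{8d^2}{\Delta^2}\log\frac{2dH}{\delta}.$$
Then, with probability at least $1-\delta$, Algorithm 1 returns a $\Delta\,m(\Delta)$-optimal policy.

In particular, if $\gamma_h(s)\ge\gamma>0$ for all $h$ and $s$, then an $\varepsilon$-optimal policy is found in
$$O\Big(\Big(\frac{d^3H^3}{\gamma^2}+\frac{d^2H^2}{\gamma\varepsilon}\Big)\log\frac{2dH}{\delta}\Big)\quad\text{episodes.}$$

*Proof.* We show by backward induction that $\rho_h\|\hat\theta_h-\theta_h\|\le\Delta$. Condition on estimates for the stages $k>h$ that satisfy this bound, and consider one episode used for stage $h$. Put
$$L(u):=\mathbb E\Big[\sum_{k>h}\ell_k(s_k,w_k)\,\Big|\,u\Big].$$
The vector $u$ is independent of $s_h$ and of the earlier rewards. It satisfies $\mathbb Eu=0$ and $\mathbb Euu^T=I/d$. Lemma 1 therefore gives
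$$\mathbb E[d\,Yu]=\rho_h\theta_h-d\,\mathbb E[L(u)u].\tag{2}$$

For each fixed $u$, the episode follows a policy. Hence $0\le L(u)\le\Delta m(\Delta)$ by Lemma 2. For a unit vector $v$, the Cauchy–Schwarz inequality gives
$$d\,\big|\mathbb E[L(u)\,v^Tu]\big|=d\,\Big|\mathbb E\Big[\Big(L(u)-\frac{\Delta m(\Delta)}2\Big)v^Tu\Big]\Big|\le\frac{\sqrt d\,\Delta m(\Delta)}2\le\frac\Delta2 .$$
So the bias of $\rho_h\hat\theta_h$ has norm at most $\Delta/2$.

Each coordinate of $d\,Yu$ lies in $[-\sqrt d,\sqrt d]$. By Hoeffding's inequality, its average deviates from its mean by more than $\Delta/(2\sqrt d)$ with probability at most
$$2\exp\big(-N\Delta^2/(8d^2)\big)\le\delta/(dH).$$
The sampling error thus has norm at most $\Delta/2$, except with probability $\delta/H$. This completes the induction, and Lemmas 1 and 2 bound the suboptimality by $\Delta m(\Delta)$.

Under a uniform margin, $m(\Delta)\le H\Delta/\gamma$. Taking $\Delta=\min\{\gamma/(H\sqrt d),\sqrt{\gamma\varepsilon/H}\}$ gives the stated bound on $HN$. ∎

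**Remark 1.** Suppose the sets of each stage are translates of one another and ties are broken consistently. Then $L$ is constant and the bias in (2) vanishes. This explains why a common action set requires no margin.

### 3.3 Perturbed Objectives

A randomly perturbed objective is unlikely to be close to a point where the maximizer changes abruptly. The quadratic bound of Lemma 2 then holds on average, for any convex set.

**Theorem 2.** Fix an initial distribution, transition kernels, and action sets satisfying Assumption 2. Let $\rho_1\theta_1,\dots,\rho_H\theta_H$ be independent, each uniform on some axis-parallel cube of side $\sigma$. Let the rewards depend on these vectors in any way such that Assumption 1 holds and $|Y|\le1$. Then a variant of Algorithm 1 returns an $\varepsilon$-optimal policy with probability at least $1-\delta$. It uses $\mathrm{poly}(d,H,\kappa,1/\sigma,1/\varepsilon,1/\delta)$ episodes, operations and oracle calls.

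The probability includes the draw of the objectives. The proof is in Appendix A.

## 4. Lower Bounds without a Margin

We now answer the two questions in the worst case. Call a process *simple* if it has a fixed initial state, deterministic transitions, features of norm at most one, and no reward except a reward in $\{0,1\}$ at stage $H$.

By backward induction, a simple process satisfies Assumption 1 if its last reward has mean $\theta_H^Tw_H$ and every transition $(s,w)\mapsto s'$ obeys
$$\max_{w'\in S_{h+1}(s')}\theta_{h+1}^Tw'=\theta_h^Tw.\tag{3}$$

### 4.1 Nearly Round Sets

**Theorem 3.** Let $0<\eta\le1/16$, $d\ge2$, $H\ge1$ and $M=\lfloor\exp(\eta^4(d-1)/256)\rfloor$. There is a family of $M$ simple processes satisfying Assumptions 1 and 2 with the following properties.

(a) In each process, $\theta_1=\dots=\theta_H$ is a unit vector.

(b) Every $S_h(s)$ is strongly convex and lies between concentric balls of radii $(1-\eta)r_h$ and $(1+\eta)r_h$, where $r_h=2^{-h-4}$.

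(c) Every margin is at least $\gamma:=2^{-H}/80$.

(d) Suppose that, on every member of the family, an algorithm uses at most $T$ episodes and returns a $\frac1{400}$-optimal policy with probability at least $2/3$. Then
$$T\ \ge\ \min\Big\{4^H,\ \frac{\eta^2M/40-1}{H}\Big\}.$$

The proof is in Appendix B.1. After each action, the environment deforms the next ball slightly in the direction of every candidate objective. The deformation accounts for the effect of the action on the optimal value, without indicating which candidate is correct.

For $\eta=1/16$ and $d$ a large constant multiple of $H$, the bound equals $4^H=(80\gamma)^{-2}$. On the same family, Theorem 1 uses $\gamma^{-2}\,\mathrm{polylog}(1/\gamma)$ episodes. Its dependence on the margin is therefore optimal up to logarithmic factors.

### 4.2 Euclidean Balls

For exact balls, Example 1 shows that $V_h^*$ is linear in the known vector $(c_h(s),r_h(s))$. Models in which both $Q^*$ and $V^*$ are linear, with bounded features and parameters, have polynomial sample complexity (Du et al. 2021). The second question is thus about computation.

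In the next result, centers and radii are rational. The learner specifies an action $c+ru$ by a rational vector $u$ with $\|u\|\le1$. It returns its policy as a randomized polynomial-time program.

**Theorem 4.** There are absolute constants $\varepsilon_0>0$ and $b\in(0,1)$ for which the following holds. Consider simple processes satisfying Assumption 1 in which

(a) every action set is a Euclidean ball of positive radius;

(b) the radii at any one stage differ by a factor of at most $H$; and

(c) $\|\theta_h\|\in\{b,1\}$ for every $h$.

If an algorithm with running time $\mathrm{poly}(d,H)$ returns an $\varepsilon_0$-optimal policy with probability at least $2/3$ on every such process, then $\mathrm{NP}=\mathrm{RP}$.

The proof is in Appendix B.2. The objectives encode a satisfying assignment of a formula, and the optimal value of each state is an affine function of that encoding. Any dependence on the encoding that remains at the last stage could leak through the reward.

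The environment removes this dependence by its choice of radii. The decision loss $r(\|\theta_h\|-\theta_h^Tu)$ contains the term $r\|\theta_h\|$, which depends on the encoding and which the environment controls through $r$. We show that either some stage lets the environment shrink the dependence against every action, or a satisfying assignment can be read from the current state. If the norms were equal, this term would carry no information about the encoding, and the construction would fail.

## 5. Applications to Strongly Convex and Polyhedral Action Sets

We use two results of El Balghiti et al. (2019, Theorems 7 and 8) to evaluate the margin.

### 5.1 Strongly Convex Sets

A convex set $S$ is *$\mu$-strongly convex* if, for all $w_1,w_2\in S$ and $\lambda\in[0,1]$,
$$B\big(\lambda w_1+(1-\lambda)w_2,\ \tfrac\mu2\lambda(1-\lambda)\|w_1-w_2\|^2\big)\subseteq S .$$
A ball of radius $r$ is $1/r$-strongly convex, and intersections preserve the property. The first cited result states that a compact $\mu$-strongly convex set with $\mu>0$ and more than one point has $\nu_S(\theta)=\|\theta\|$ and strength parameter $\mu$.

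**Corollary 1.** Suppose Assumptions 1 and 2 hold and every $S_h(s)$ is $1/(\kappa\rho_h)$-strongly convex. Then Theorem 1 applies with $\gamma=\min_h\rho_h\|\theta_h\|/(2\kappa)$. If the numbers $\rho_h\|\theta_h\|$ are within a factor $A$ of one another, then $\tilde O(A^2\kappa^4d^3H^5/\varepsilon^2)$ episodes suffice, however small these numbers are.

*Proof.* The first claim follows from Definition 2. For the second, note that $\ell_h\le\kappa\rho_h\|\theta_h\|$. If $\max_h\rho_h\|\theta_h\|\le\varepsilon/(\kappa H)$, then every policy is $\varepsilon$-optimal. Otherwise $\gamma\ge\varepsilon/(2A\kappa^2H)$. ∎

This covers Example 2 when the singular values of $G_h(s)$ lie in $[\rho_h,a\rho_h]$, with $\kappa=2a^2$. It does not subsume the result of Jia et al. (2023) for balls with equal norms, which needs no lower bound on the radii. Theorems 3 and 4 show that, without such a bound, neither the exact shape nor the equal norms can be dropped.

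### 5.2 Polyhedral Sets

The second cited result states that a polytope $S$ with vertices $v_1,\dots,v_K$, where $K\ge2$, has strength parameter $2/\operatorname{diam}(S)$ and
$$\nu_S(\theta)=\min_{j:\,v_j\ne w^*(\theta)}\frac{\theta^T(w^*(\theta)-v_j)}{\|w^*(\theta)-v_j\|}.$$
When the polytope varies continuously with the state, some states are usually degenerate. The margin function allows for them.

**Corollary 2.** Suppose Assumptions 1 and 2 hold and every $S_h(s)$ is a polytope. Suppose that, for some $\tau\in(0,1]$, every policy and stage satisfy
$$\mathbb P\big(\rho_h\,\nu_{S_h(s_h)}(\theta_h)\le t\big)\le t/\tau\qquad\text{for all }t>0 .$$
Then $\tilde O\big(\kappa^2d^3H^3/\tau^2+\kappa d^2H^2/(\tau\varepsilon)\big)$ episodes suffice.

*Proof.* Write $Z=\rho_h\nu_{S_h(s_h)}(\theta_h)$, so that $\gamma_h(s_h)\ge Z/\kappa$. For $\Delta\le\tau$,
$$\mathbb E\min\{1,\Delta/Z\}\le\int_0^1\min\Big\{1,\frac{\Delta}{\tau x}\Big\}\,dx=\frac\Delta\tau\Big(1+\log\frac\tau\Delta\Big).$$
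Thus $m(\Delta)\le\kappa H(\Delta/\tau)(1+\log(\tau/\Delta))$. Apply Theorem 1 with $\Delta$ a logarithmic factor below $\min\{\tau/(\kappa H\sqrt d),\sqrt{\tau\varepsilon/(\kappa H)}\}$. ∎

## 6. Conclusions and Future Directions

The freedom to move in every feature direction does not by itself make the linear $Q^*$ model tractable. Small changes in the shape of the action sets can make it statistically hard, and changes in their size can make it computationally hard. Both obstacles disappear when the margin is at least inverse polynomial.

Several questions remain. We have not determined the optimal powers of $d$ and $H$ in Theorem 1. The ratio $1/b$ in Theorem 4 is about 2048, and we do not know whether hardness persists for ratios close to one. It is also open whether state-dependent ellipsoids admit polynomial sample complexity without a margin.

## Appendix A. Proofs for Section 3

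### A.1 Proof of Theorem 2

Rescale each stage so that $\rho_h=1$. Set
$$\Delta=\delta\min\Big\{\frac{\sigma}{\kappa H^2d^3},\ \sqrt{\frac{\varepsilon\sigma}{\kappa Hd^{3/2}}}\Big\},\qquad N=\Big\lceil\frac{4H^2d^3}{\delta^2\Delta^2}\Big\rceil .$$
Draw independent shifts $U_h$, uniform on $[0,\Delta)^d$. Let $\Gamma_h$ round a vector to the nearest point of $U_h+\Delta\mathbb Z^d$. The variant of Algorithm 1 replaces each estimate $\hat\theta_h$ by $\Gamma_h(\hat\theta_h)$ as soon as it is computed.

Consider an idealized run that computes the estimates in the same way but acts greedily with respect to $\Gamma_h(\theta_h)$. Under the natural coupling, the two runs coincide unless $\Gamma_h(\hat\theta_h)\ne\Gamma_h(\theta_h)$ for some $h$ in the idealized run. We analyze that run.

The rounding error $\xi=\Gamma_k(\theta_k)-\theta_k$ is uniform on $[-\Delta/2,\Delta/2]^d$ and independent of $\theta_k$. The transition kernels do not depend on the objectives. Hence the state $s_k$, in any training episode or under the final policy, is independent of $(\theta_k,U_k)$. As in Lemma 2, the greedy loss at stage $k$ is at most
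$$\xi^Tw^*_{k,s_k}(\theta_k+\xi)-\xi^Tw^*_{k,s_k}(\theta_k).$$
Fix $s_k$ and $\xi$. The function $y\mapsto\xi^Tw^*_{k,s_k}(y)$ takes values in an interval of length $\kappa\|\xi\|$. The laws of $\theta_k$ and $\theta_k+\xi$ have total variation distance at most $\|\xi\|_1/\sigma$. So the expected greedy loss is at most
$$\bar\ell:=\frac{\kappa d^{3/2}\Delta^2}{4\sigma}.$$

By (2) and $\|u\|_1=\sqrt d$, the bias of $\hat\theta_h$ has expected $\ell_1$-norm at most $d^{3/2}H\bar\ell$. The sampling error has expected $\ell_1$-norm at most $d^{3/2}/\sqrt N$. The pair $(\theta_h,\hat\theta_h)$ is independent of $U_h$, so
$$\mathbb P\big(\Gamma_h(\hat\theta_h)\ne\Gamma_h(\theta_h)\big)\le\mathbb E\|\hat\theta_h-\theta_h\|_1/\Delta .$$
Summing over $h$, the two runs differ with probability at most
$$\frac{\kappa H^2d^3\Delta}{4\sigma}+\frac{Hd^{3/2}}{\Delta\sqrt N}\le\frac{3\delta}4 .$$
By Lemma 1 and Markov's inequality, the idealized policy fails to be $\varepsilon$-optimal with probability at most $H\bar\ell/\varepsilon\le\delta/4$. ∎

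## Appendix B. Proofs for Section 4

### B.1 Proof of Theorem 3

**Candidate objectives.** Choose unit vectors $v_1,\dots,v_M\in\mathbb R^{d-1}$ with $|v_i^Tv_j|\le\eta^2/8$ for $i\ne j$. They exist because normalized random sign vectors violate this condition with probability at most $M(M-1)\exp(-\eta^4(d-1)/128)<1$. Put $\theta^i=(1,v_i)/\sqrt2$. Distinct candidates have inner product in $[0,3/4]$.

Say that $u\in B(0,1+\eta)$ *exposes* $i$ if $\sqrt2\,|v_i^T\bar u|>\eta$. In that case $|v_i^T\bar u|>\frac\eta2\|\bar u\|$. If $u$ exposes $k\ge1$ indices, then summing the corresponding vectors with suitable signs gives
$$\frac{k^2\eta^2}4<\Big\|\sum\pm v_i\Big\|^2\le k+\frac{k^2\eta^2}8 .$$
Hence each $u$ exposes at most $8/\eta^2$ indices.

**Action sets.** For $\beta\in[-\eta,\eta]^M$, define
$$K(\beta)=B(0,1+\eta)\cap\bigcap_{i=1}^MB\big((\beta_i-1)\theta^i,\,2\big).$$
This set contains $B(0,1-\eta)$ and is $\frac12$-strongly convex. We claim that
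$$\max_{u\in K(\beta)}(\theta^i)^Tu=1+\beta_i .\tag{4}$$
The $i$th ball gives the upper bound. It is attained at $(1+\beta_i)\theta^i$, which lies in $B(0,1+\eta)$ and in the $i$th ball. This point also lies in the $j$th ball for $j\ne i$, because
$$\|(1+\beta_i)\theta^i+(1-\beta_j)\theta^j\|^2\le\tfrac72(1+\eta)^2<4 .$$

**The processes.** A state at stage $h$ is a pair $(\alpha,\beta)$ with $|\alpha-\frac12|\le2\sum_{k<h}r_k$ and $\beta\in[-\eta,\eta]^M$. The initial state is $(\frac12,0)$. The actions are
$$w=(\sqrt2\alpha,0)+r_hu,\qquad u\in K(\beta).$$
In process $i$, the next state is $(\alpha',\beta')$. Here $\beta'_j$ is $\sqrt2\,v_j^T\bar u$ clipped to $[-\eta,\eta]$, and
$$\alpha'=(\theta^i)^Tw-r_{h+1}(1+\beta_i').$$
The last reward is Bernoulli with mean $(\theta^i)^Tw$.

We have $|\alpha'-\alpha|\le2r_h$ and $\sum_hr_h\le1/16$. So the next state is valid, the last mean lies in $[3/8,5/8]$, and all features have norm below one. By (4), condition (3) holds with $\theta_h=\theta^i$. This proves (a) and (b).

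With $\rho_h=(1-\eta)r_h$, Section 5.1 gives margins $(1-\eta)^2r_h/4\ge r_H/5$. This proves (c).

**The information bound.** If $u$ does not expose $i$, then $r_{h+1}\beta_i'=r_hv_i^T\bar u/\sqrt2$, and hence
$$\alpha'=\alpha+r_hu_0/\sqrt2-r_{h+1}.\tag{5}$$
This expression does not involve $i$.

Run the algorithm and then draw a first action from its output policy. Consider three laws for this experiment:

- $P_i$ is the law in process $i$.
- $P_i'$ is obtained from $P_i$ by always using (5) for the transition.
- $P_0$ also uses (5), and its last reward has mean $\alpha+r_Hu_0/\sqrt2$.

The law $P_0$ does not depend on $i$. All the reward means remain in $[3/8,5/8]$.

Let $E_i$ be the event that one of the at most $TH+1$ actions exposes $i$. The laws $P_i$ and $P_i'$ agree until this happens, so $P_i(E_i)=P_i'(E_i)$.

The laws $P_i'$ and $P_0$ differ only in the reward means, by at most $r_H$. Each episode therefore contributes at most $4.5\,r_H^2$ to their relative entropy. Pinsker's inequality gives $P_i'(E_i)\le P_0(E_i)+1.5\,r_H\sqrt T$. Averaging over $i$,
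$$\frac1M\sum_iP_i(E_i)\le\frac{8(TH+1)}{\eta^2M}+1.5\,r_H\sqrt T.\tag{6}$$

A first action that does not expose $i$ has $(\theta^i)^Tu\le(1+\eta)/\sqrt2+\eta/2\le0.8$. Its loss in process $i$ is at least $r_1/5=1/160$. By Lemma 1, the first action of a $\frac1{400}$-optimal policy must expose $i$ with probability at least $3/5$. Thus $P_i(E_i)\ge2/5$ for every $i$.

One of the two terms in (6) is therefore at least $1/5$. If it is the first, then $TH+1\ge\eta^2M/40$. If it is the second, then $T\ge4^H$. ∎

### B.2 Proof of Theorem 4

We use the following form of the PCP theorem (Feige 1998). Consider 3-CNF formulas in which each clause has three distinct variables and each variable occurs in five clauses. For some constant $\delta_0>0$, it is NP-hard to distinguish satisfiable formulas from those in which every assignment violates at least a $\delta_0$ fraction of the clauses.

Let $n$ be the number of clauses. Add unused variables so that there are also $n$ variables.

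**Encoding of assignments.** We use local assignments, in the manner of Sherali and Adams (1990). For each variable $i$ and clause $j$, *block* $(i,j)$ involves variable $i$ and the variables of clause $j$. Its *patterns* are the assignments to these variables that satisfy clause $j$. Patterns in different blocks are regarded as distinct. Each block involves at most four variables, so there are $D\le16n^2$ patterns in all.

Two patterns *conflict* if they give different values to a shared variable. Let $P$ be the number of conflicting pairs.

For a satisfying assignment, let $X^*\in\{0,1\}^D$ indicate the patterns that agree with it. Then $\mathbf 1^TX^*=n^2$, $\|X^*\|=n$, and $X_p^*X_q^*=0$ whenever $p$ and $q$ conflict.

For $X\in\mathbb R^D$, the *marginal* of a variable and a value in a block is the sum of $X_p$ over the patterns of that block that give the variable that value. Let $\mathcal A$ be the affine space of vectors whose entries sum to one in each block and whose marginals agree across all blocks involving the same variable. It contains $X^*$.

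Let $\Lambda$ be the linear space parallel to $\mathcal A$, and let $\Pi$ be the orthogonal projection onto $\Lambda$. Let $X^\circ$ be the point of $\mathcal A$ nearest the origin. These objects are rational and computable from the formula in polynomial time. For every $f\in\mathbb R^D$,
$$f^TX=f^TX^\circ+(\Pi f)^TX\qquad\text{for all }X\in\mathcal A.\tag{7}$$

**Lemma 3.** Let $z\in\Lambda$ be nonzero. Call a pattern $p$ *heavy* if $z_p>\|z\|_\infty/256$. If no two heavy patterns conflict, then any assignment that agrees with all heavy patterns satisfies the formula.

*Proof.* Normalize so that $\|z\|_\infty=1$. Distinct patterns of one block conflict, so each block has at most one heavy pattern.

Take a block containing an entry of absolute value one. Its entries sum to zero, so its positive entries sum to at least $1$ and its negative entries to at most $-1$. In particular, it has a heavy pattern $p$.

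Every other pattern of this block disagrees with $p$ on one of at most four variables. Hence, for some variable $l$, the negative entries among the patterns that disagree with $p$ at $l$ sum to at most $-1/4$. None of these patterns is heavy, so their positive entries sum to at most $16/256$. Since the block sums to zero, the marginal of $l$ at the value assigned by $p$ is at least $3/16$.

For every clause $j$, block $(l,j)$ has this same marginal. It therefore has an entry of at least $3/256$, which belongs to a heavy pattern. That pattern satisfies clause $j$. ∎

**Stages and objectives.** Define the rational constants
$$a=\frac{2^{24}-1}{2^{24}+1},\qquad b=\frac{2^{13}}{2^{24}+1},\qquad\alpha_0=\frac b8,\qquad r_1=\frac{\alpha_0}{20000}.$$
They satisfy $a^2+b^2=1$ and $6b\le1/256$. Also put
$$\omega=\frac1{1024n},\qquad K=\frac{36n}{\omega^2},\qquad Z_k=\frac{r_1}n\Big(1-\frac{\omega^2}{36}\Big)^{k-1},\qquad\zeta_k=\frac{\omega Z_k}9 .$$

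The process has an initial stage followed by $K$ *rounds*. Each round has one stage for each conflicting pair. Thus $H=1+KP$, and we take $d=D+1$. Both are polynomial in $n$.

To each stage we attach a linear map $\theta_h(X)$ and an affine function $t_h(X)$. At the initial stage,
$$\theta_1(X)=(0,X/n),\qquad t_1(X)=1 .$$
At a stage for the pair $(p,q)$,
$$\theta_h(X)=\big(a(X_p-X_q),\ bX/n\big),\qquad t_h(X)=b+(1-b)(X_p+X_q).$$
Suppose the formula is satisfiable, and fix $X^*$. The true objectives are $\theta_h=\theta_h(X^*)$. Since $X_p^*X_q^*=0$, we have $\|\theta_h\|=t_h(X^*)\in\{b,1\}$.

**States and transitions.** A state records an affine function $W(X)=\alpha+z^TX$ with $z\in\Lambda$. During a round, it also records a *selected* pair. Initially, $\alpha=\alpha_0$ and $z=0$. The state space consists of the states reachable under the following rules.

At the start of a round, if $z\ne0$ and two heavy patterns conflict, the first such pair is selected. If $z=0$, the first conflicting pair is selected. In the remaining case we say that the process is *stuck*. It then replaces $(\alpha,z)$ by $(W(X^*),0)$ and selects the first conflicting pair. This is the only transition that uses $X^*$.

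The radius $r$ is $r_1$ at the initial stage. In round $k$, it is $\zeta_k$ at the stage of the selected pair and $\omega\zeta_k/(12P)$ at the other stages. The ratio $12P/\omega$ is at most $H$.

The center $c$ is chosen so that $c^T\theta_h(X)=W(X)-r\,t_h(X)$ on $\mathcal A$. Since $\mathbf 1^TX=n^2$ there, we may take $c=(0,(\alpha_0-r_1)\mathbf 1/n)$ at the initial stage. At later stages we take
$$c=\Big(0,\ \frac nb\Big[z+\frac{\alpha-rb}{n^2}\mathbf 1-r(1-b)(e_p+e_q)\Big]\Big),$$
where $e_p$ and $e_q$ are standard basis vectors.

After the action $w=c+ru$, the function $W$ is replaced by
$$W'(X)=W(X)-r\big(t_h(X)-u^T\theta_h(X)\big),\tag{8}$$
rewritten by (7) so that its linear part lies in $\Lambda$. The last reward is Bernoulli with mean $W'(X^*)$.

By construction, $\max_{w\in B(c,r)}\theta_h^Tw=W(X^*)$ and $\theta_h^Tw=W'(X^*)$. The replacement made when the process is stuck preserves $W(X^*)$. Hence (3) holds.

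**Lemma 4.** For every sequence of actions, $\|z\|\le Z_k$ at the start of round $k$, and $\|z\|\le Z_{K+1}$ after the last action.

*Proof.* The initial stage produces $z=r_1\Pi\bar u/n$, so the claim holds for $k=1$.

Let $z$ be the vector at the start of round $k$, after any replacement. By (8), a stage with pair $(p,q)$, radius $r$ and action $u$ subtracts $r\Pi f$ from the current vector, where
$$f=(1-b)(e_p+e_q)-au_0(e_p-e_q)-\frac bn\bar u,\qquad\|f\|\le3 .$$
For the selected pair, $z_p$ and $z_q$ are at least $\|z\|_\infty/256$. Using $\|z\|\le4n\|z\|_\infty$,
$$\begin{aligned}f^Tz&=(1-au_0)z_p+(1+au_0)z_q-b(z_p+z_q)-\frac bn\bar u^Tz\\&\ge\Big(\frac2{256}-6b\Big)\|z\|_\infty\ \ge\ \omega\|z\| .\end{aligned}$$
This holds for every $u$ in the unit ball. Since $z\in\Lambda$, it follows that
$$\|z-\zeta_k\Pi f\|^2\le\|z\|^2-2\zeta_k\omega\|z\|+9\zeta_k^2 .$$
The right side is convex in $\|z\|$. At both endpoints of $[0,Z_k]$, it is at most $(1-\omega^2/9)Z_k^2$. Thus $\|z-\zeta_k\Pi f\|\le(1-\omega^2/18)Z_k$.

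The updates from the other stages of the round have total norm at most $3P\cdot\omega\zeta_k/(12P)=\omega^2Z_k/36$. The triangle inequality gives the bound $Z_{k+1}$ at the end of the round. ∎

**The process is simple.** The radii along any episode sum to at most
$$r_1+2\sum_k\zeta_k\le r_1+8Z_1/\omega=8193\,r_1 .$$
By (8), $W(X^*)$ starts at $\alpha_0$ and decreases by an amount in $[0,2r]$ at each stage. It therefore stays in $[0,\alpha_0]$, and the last reward is well defined.

Within round $k$, we have $\|z\|\le Z_k+6\zeta_k\le2r_1/n$. Hence $|\alpha|\le\alpha_0+2r_1$. Also $nr\le r_1$. The formula for the center now gives
$$\|c\|+r\le(4\alpha_0+17r_1)/b<1 .$$
At the initial stage, $\|c\|+r_1\le4\alpha_0+r_1<1$. The process thus meets all the conditions of the theorem.

**The reduction.** Put $\varepsilon_0=\delta_0r_1/100$, and suppose that a learner as in the theorem exists. Given a formula, reject if $\mathcal A$ is empty. Otherwise run the learner, cut off at its polynomial time bound, against the process above with two changes.

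1. If the process becomes stuck, halt and accept. By Lemma 3, the formula is satisfiable.
2. Draw the last reward with mean equal to the final value of $\alpha$, clipped to $[0,1]$.

This simulation does not use $X^*$. All numbers in it are rationals of polynomial length, so it runs in polynomial time, with exponentially small error in sampling the rewards.

If the learner returns a policy, draw its first action $c+r_1u$. Round each entry of $n\bar u$ to the nearer of $0$ and $1$. For each clause $j$, form an assignment by reading variable $i$ from the pattern marked in block $(i,j)$. Use an arbitrary value if that block does not have exactly one marked pattern. Accept if one of these $n$ assignments violates fewer than $\delta_0n$ clauses, and reject otherwise.

The reduction never accepts a formula in which every assignment violates at least $\delta_0n$ clauses. Now suppose that the formula is satisfiable.

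By Lemma 4, the true and simulated reward means differ by at most $|z^TX^*|\le nZ_{K+1}\le e^{-n}$. There are polynomially many episodes. The two interactions can therefore be coupled so that, with probability $1-o(1)$, they agree until the process becomes stuck or the experiment ends.

In the true interaction, the returned policy is $\varepsilon_0$-optimal with probability at least $2/3$. By Lemma 1 and Markov's inequality, its first action then has loss at most $2\varepsilon_0$ with probability at least $1/2$. That loss is
$$r_1(1-u^T\theta_1)\ \ge\ \frac{r_1}2\|u-\theta_1\|^2 .$$
On this event, $\|n\bar u-X^*\|^2\le4\varepsilon_0n^2/r_1$, so at most $16\varepsilon_0n^2/r_1$ entries are rounded incorrectly.

For some $j$, at most $16\varepsilon_0n/r_1$ of the blocks $(i,j)$ contain an error. The corresponding assignment differs from the satisfying one on at most that many variables. Each variable occurs in at most five clauses, so the assignment violates at most $80\varepsilon_0n/r_1<\delta_0n$ clauses.

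The reduction thus accepts satisfiable formulas with probability at least $1/3-o(1)$. Repetition places the NP-hard gap problem in $\mathrm{RP}$, and hence $\mathrm{NP}=\mathrm{RP}$. ∎
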